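# How Much Impact Can Agents with Independent Targets Absorb? A Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLRI equations of Vidal and Durfee predict that zero error becomes unstable once the total impact on an agent exceeds one. We ask how large the impact must be before a small error becomes impossible. Our agents have boundedly many actions and target rules drawn independently from arbitrary distributions. Impact is measured either in the worst case, or on average under a self-consistent distribution of actions whose probabilities are bounded below.

Let each impact be at most $\iota$, let the average total impact be $\lambda$, and suppose that $s=(1+\lambda)/\log(1/\iota)\le1$. We prove that the best action profile has expected error $O(s\log^2(2/s))$. For averaged impact this is optimal up to the factor $\log^2(2/s)$. Thus, for $n$ agents with polynomially small individual impacts, the threshold for total impact has order $\log n$. For worst-case impact we place the threshold between $\log n$ and $\exp(\tilde O(\sqrt{\log n}))$ and relate the gap to locally decodable codes. Finally, if averaged total impact is bounded and individual impacts are small, then cooperating agents who know the distributions, see all actions and have unlimited computation can reach a small error in $O(\log n)$ rounds.

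**Keywords:** Multi-Agent Systems, Random Games, Influence, Locally Decodable Codes.

## 1. Introduction

In a multi-agent system (MAS), the action that an agent ought to take depends on what the others do. Each agent's learning therefore moves the targets of the rest. Vidal and Durfee [1] called this the moving target function problem. They measured the coupling by the *impact* $I_{ji}$, the probability that a change in agent $j$'s action changes agent $i$'s target, and derived a difference equation for the expected error.

Consider $n$ identical agents with two actions, perfect retention, learning rate $l>0$ and pairwise impact $I$. Their equation becomes
$$e_{t+1}=v_t+(1-l)(1-2v_t)e_t,\qquad v_t=1-(1-Ile_t)^{n-1}.$$
Its slope at zero is $1-l+l\lambda$, where $\lambda=(n-1)I$. Zero error is therefore predicted to be unstable when $\lambda>1$. Vidal and Durfee advise designers to build systems in the region where the final error vanishes.

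That advice leaves a basic question open. A persistent error may be the fault of the learners, or the system may have no profile of actions at which most agents are correct. A better algorithm can help only in the first case. Can impact alone rule out the second?

We show that it can, provided that action sets are bounded, the agents' target rules are independent, and no single impact is large. The rules may have arbitrary and different distributions, and each realized rule may depend decisively on a few other agents. When individual impacts are at most $n^{-c}$, the results are as follows.

* Total impact $o(\log n)$ guarantees, with high probability, a profile at which all but $o(n)$ agents take exactly their target action. This holds for worst-case impact. It also holds for mean impact, measured under a self-consistent action distribution with probabilities bounded below.
* For mean impact, $o(\log n)$ cannot be replaced by $\varepsilon\log n$ for any fixed $\varepsilon>0$.
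* For worst-case impact, total impact $\exp(\tilde O(\sqrt{\log n}))$ can make every profile nearly as bad as coin tossing.
* For bounded mean total impact, a profile of small error can be learned in $O(\log n)$ rounds. The agents must cooperate, know the distributions of the rules and observe one another's actions. We do not bound their computation.

Section 2 sets up the framework. Section 3 proves the main bound, and Section 4 shows that it is nearly tight. Section 5 treats worst-case impact, and Section 6 treats learning time. Sections 7 to 9 discuss related work and limitations and give a summary.

## 2. A Framework for MASs with Private Targets

### 2.1 Agents, Targets and Error

Agent $i\in\{1,\dots,n\}$ has a finite action set $A_i$. A **profile** is an element $x$ of $A=\prod_iA_i$. A **target rule** for $i$ is a function $\Delta_i:A\to A_i$ that does not depend on $x_i$. It gives the correct action for $i$ against the others' actions.

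The rules $\Delta_1,\dots,\Delta_n$ are drawn once, **independently**, from distributions $P_1,\dots,P_n$. The **error** of a profile and the **least error** of the system are
$$\operatorname{err}(x)=\frac1n\,\bigl|\{i:x_i\ne\Delta_i(x)\}\bigr|,\qquad \operatorname{err}^*=\min_x\operatorname{err}(x).$$
If targets are unique best responses, the profiles of error zero are the pure Nash equilibria. No learning algorithm can ever have an error below $\operatorname{err}^*$.

We work in a single world state. If there are several, and targets in a state depend on the actions in that state, then the error of [1], averaged over agents, is a weighted average of these errors. Our bounds then apply state by state.

### 2.2 Impact

Write $x^{j\leftarrow a}$ for $x$ with its $j$th coordinate replaced by $a$. The **local impact** of $j$ on $i$ is
$$I_{ji}(x)=\max_{a,b\in A_j}\Pr\bigl[\Delta_i(x^{j\leftarrow a})\ne\Delta_i(x^{j\leftarrow b})\bigr].$$
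It does not depend on $x_j$.

A product distribution $\mu=\prod_i\mu_i$ on $A$ is **balanced** if
$$\mu_i(a)=\Pr[\Delta_i(X)=a]\quad\text{for all }i,a,$$
where $X\sim\mu$ is independent of the rules. This is the self-consistency mentioned above. A balanced distribution exists by Brouwer's theorem. If every $\Delta_i(x)$ is uniform on $A_i$, the uniform distribution is balanced.

Fix $\beta\in(0,1/2]$ and a balanced $\mu$. We consider two settings.

* **(M) Mean impact.** Every $\mu_i(a)$ is at least $\beta$, and $I_{ji}=\mathbb E_{x\sim\mu}I_{ji}(x)$.
* **(W) Worst-case impact.** Every $|A_i|$ is at most $1/\beta$, and $I_{ji}=\max_xI_{ji}(x)$.

Note that $|A_i|\le1/\beta$ in both. In either setting, let $\iota\in(0,1)$ be an upper bound on all the $I_{ji}$, and put
$$\lambda=\frac1n\sum_{i,j}I_{ji},\qquad s=\frac{1+\lambda}{\log(1/\iota)}.$$
We call $\lambda$ the **total impact**. Logarithms are natural unless a base is shown.

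### 2.3 Tools

We write $H$, $\mathrm{MI}$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, relative entropy and total variation distance. Norms of functions on $A$ are taken under $\mu$.

For a set $R$ of coordinates, $E_Rh$ is the function obtained by averaging $h$ over the coordinates outside $R$. Let $L_jh$ be $h$ minus its average over coordinate $j$. The noise operator $T_\rho$ is the mean of $E_R$ when $R$ contains each coordinate independently with probability $\rho$. In the orthogonal Efron–Stein decomposition $h=\sum_Sh_S$,
$$E_Rh=\sum_{S\subseteq R}h_S,\qquad L_jh=\sum_{S\ni j}h_S,\qquad T_\rho h=\sum_S\rho^{|S|}h_S.$$

Besides the inequalities of Pinsker, Efron–Stein, Hoeffding and McDiarmid, the main proof uses two published results.

**Marton's inequality** [16]. Let $P$ be a product distribution on $n$ finite sets, and let $Q$ be any distribution on the same space. There is a coupling of $P$ and $Q$ in which the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(Q\|P)/n}$.

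**Hypercontractivity** [18, Chapter 10]. If every $\mu_i(a)\ge\beta$ and $\alpha\le\sqrt\beta/3$, then $\|T_{\sqrt\alpha}h\|_2\le\|h\|_{4/3}$. For $|h|\le1$ this gives
$$\|T_{\sqrt\alpha}h\|_2^2\le\|h\|_1^{3/2}.\tag{1}$$

## 3. Calculating the Least Error

**Theorem 1.** *For every $\beta$ there is a constant $C$ such that the following holds in setting (M) or (W), whenever $s\le1$. There is a random profile $X\sim\mu$, defined jointly with the rules, for which*
$$\mathbb E\operatorname{err}(X)\le Cs\log^2(2/s)\tag{2}$$
*and*
$$\frac1n\sum_i\mathrm{TV}\bigl(\operatorname{law}(X_{-i},\Delta_i),\ \mu_{-i}\otimes P_i\bigr)\le Cs.\tag{3}$$
*Consequently, $\Pr[\operatorname{err}^*>Cs\log^2(2/s)+t]\le e^{-2nt^2}$ for every $t>0$.*

The last claim follows from (2) and McDiarmid's inequality, since changing one rule changes $\operatorname{err}^*$ by at most $1/n$. Inequality (3) says that the others' actions are nearly independent of a typical agent's own rule. We will need it in Section 6.

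The proof chooses the profile first and then biases the rules in its favor. We show that the biased system is close to the original one. This reduces to a prediction problem, which we solve by revealing the actions of a small random set of agents.

### 3.1 Planting a Profile

Fix $\gamma\in(0,1/3]$ and $\delta\in[0,1/2]$, and put $\theta=\beta\gamma$. For a rule $g$ of agent $i$, let $g_a$ be the indicator function of $\{x:g(x)=a\}$. Define
$$w_g(a\mid x)=(1-\gamma)\,T_{1-\delta}g_a(x)+\frac{\gamma}{|A_i|}.$$
This is a probability distribution on $A_i$. Its entries are at least $\theta$, and it does not depend on $x_i$. Next, define
$$p_i(a\mid x)=\mathbb E_{g\sim P_i}w_g(a\mid x),\qquad P_i^x(g)=P_i(g)\,\frac{w_g(x_i\mid x)}{p_i(x_i\mid x)},$$
$$q_i(a\mid x,y)=\mathbb E_{g\sim P_i^x}w_g(a\mid y).$$
We have $p_i,q_i\ge\theta$ and
$$P_i^x\le P_i/\theta.\tag{4}$$

Draw $X\sim\mu$. Given $X=x$, draw rules $G_i\sim P_i^x$ independently. Then draw $Y$ from the conditional law of $X$ given $G$, conditionally independently of $X$. The pair $(Y,G)$ has the same law as $(X,G)$. In particular $Y\sim\mu$, although $X$ and $Y$ may be strongly dependent.

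**Lemma 2.** *Let $Z$ be any finite random variable defined jointly with $(X,Y)$. Put $\hat q_i(a)=\mathbb E[q_i(a\mid X,Y)\mid X,Z]$, and let $K=K_1+K_2+K_3$, where*
$$K_1=\frac1n\sum_i\mathbb E\,\mathrm{KL}\bigl(\mu_i\,\|\,p_i(\cdot\mid X)\bigr),\qquad K_2=\frac1n\mathrm{MI}(Y;Z\mid X),$$
$$K_3=\frac1{\theta n}\sum_{i,a}\mathbb E\,\bigl|q_i(a\mid X,Y)-\hat q_i(a)\bigr|.$$
*Then $X$ can be coupled with $\Delta$ so that $\mathbb E\operatorname{err}(X)\le\gamma+\lambda\delta+2\sqrt K$ and the left side of (3) is at most $2\sqrt K$.*

*Proof.* Let $P=\prod_iP_i$, let $Q$ be the law of $G$, and let $\pi(\cdot\mid g)$ be the law of $X$ given $G=g$. By Bayes' rule, on the support of $(Y,G)$,
$$\log\frac{Q(g)}{P(g)}=\sum_i\log\frac{\mu_i(y_i)}{p_i(y_i\mid y)}+\sum_i\log w_{g_i}(y_i\mid y)-\log\pi(y\mid g).$$
The first sum has expectation $nK_1$, because $p_i(\cdot\mid y)$ does not depend on $y_i$. Also,
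$$H(Y\mid G)=H(Y\mid X,G)=H(Y\mid X)-\mathrm{MI}(Y;G\mid X).$$
Hence
$$\mathrm{KL}(Q\|P)=nK_1+H(Y\mid X)+\mathbb E\sum_i\log w_{G_i}(Y_i\mid Y)-\mathrm{MI}(Y;G\mid X).\tag{5}$$

Let $\nu$ be the law of $G$ given $(X,Y)=(x,y)$. Jensen's inequality gives
$$\mathbb E_\nu\sum_i\log w_{G_i}(y_i\mid y)-\mathrm{KL}\Bigl(\nu\,\Big\|\prod_iP_i^x\Bigr)\le\sum_i\log q_i(y_i\mid x,y).$$
The relative entropy on the left has mean $\mathrm{MI}(Y;G\mid X)$. So the last two terms of (5) together are at most $\mathbb E\sum_i\log q_i(Y_i\mid X,Y)$.

Each $\hat q_i$ is a probability distribution determined by $(X,Z)$. Entropy is at most cross-entropy, so
$$H(Y\mid X)=nK_2+H(Y\mid X,Z)\le nK_2-\mathbb E\sum_i\log\hat q_i(Y_i).$$
Substitute both bounds into (5), and use $\log(u/v)\le|u-v|/\theta$ for $v\ge\theta$. We obtain
$$\mathrm{KL}(Q\|P)\le nK.$$
Marton's inequality couples $G$ with $\Delta$ so that
$$\frac1n\sum_i\Pr[G_i\ne\Delta_i]\le\sqrt K.\tag{6}$$
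We extend this coupling by drawing $X$ from $\pi(\cdot\mid G)$.

It remains to examine one planted rule. The pair $(X,G_i)$ has law $\mu_{-i}(x_{-i})\mu_i(x_i)P_i^x(g)$. Compare it with
$$\nu_i(x,g)=\mu_{-i}(x_{-i})\,p_i(x_i\mid x)\,P_i^x(g)=\mu_{-i}(x_{-i})\,P_i(g)\,w_g(x_i\mid x).$$
The total variation distance between the two is $\mathbb E\,\mathrm{TV}(\mu_i,p_i(\cdot\mid X))$. By Pinsker's and Jensen's inequalities, its average over $i$ is at most $\sqrt{K_1}$.

Under $\nu_i$, the variables $x_{-i}$ and $g$ are independent. Together with (6), this proves the bound on (3).

Under $\nu_i$ we also have
$$\Pr[x_i\ne g(x)]\le\gamma+\Pr[g(x')\ne g(x)],$$
where $x'$ is obtained by resampling each coordinate of $x_{-i}$ with probability $\delta$. Make these changes one coordinate at a time. Every intermediate profile has law $\mu_{-i}$ and is independent of $g$, so the last probability is at most $\delta\sum_jI_{ji}$. Averaging over $i$, and adding the total variation bound and (6), proves the error bound. ∎

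### 3.2 Predicting from a Sample of the Agents

We need a $Z$ that carries little information about $Y$ but nearly determines $q_i(\cdot\mid X,Y)$ for most $i$. A random $\rho$-fraction of $Y$ gives access to $T_\rho$ for small $\rho$, whereas $q_i$ involves $T_{1-\delta}$. We bridge the difference by extrapolation.

**Lemma 3.** *Let $k\ge1$, and put $\rho_r=\theta r/k$ for $r=0,\dots,k$. There are real numbers $c_r$ with $\sum_r|c_r|\le B:=(2e/\theta)^k$ such that $\mathcal E=T_{1-\delta}-\sum_rc_rT_{\rho_r}$ satisfies*
$$\|\mathcal Eh\|_2\le e^{-\delta k}\|h\|_2\quad\text{for every }h.$$

The derivation is in Appendix A.

**Lemma 4.** *In setting (M) or (W), for every $k\ge1$ there is a choice of $Z$ for which*
$$K\le3\gamma+\frac{2}{\theta^3}\Bigl(e^{-\delta k}+B\lambda^{1/2}\iota^{1/4}\Bigr).$$

*Proof.* Put
$$V_i=\sum_j\bigl\|T_{\sqrt\theta}\,I_{ji}(\cdot)\bigr\|_2^2,\qquad \xi_i=e^{-\delta k}+B\sqrt{V_i}.$$
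In setting (M), inequality (1) applies because $\theta\le\sqrt\beta/3$, and gives $V_i\le\sum_jI_{ji}^{3/2}$. In setting (W) we have directly $V_i\le\sum_jI_{ji}^2$. In both, the average of the $V_i$ is at most $\lambda\sqrt\iota$. Therefore
$$\xi:=\frac1n\sum_i\xi_i\le e^{-\delta k}+B\lambda^{1/2}\iota^{1/4}.\tag{7}$$

*The first term.* Fix $i$ and $a$, and let $h=\mathbb E_{g\sim P_i}g_a$. Then $|L_jh|\le I_{ji}(\cdot)$ pointwise. For $\rho\le\theta$,
$$\operatorname{Var}(T_\rho h)\le\sum_j\sum_{S\ni j}\theta^{|S|}\|h_S\|_2^2=\sum_j\|T_{\sqrt\theta}L_jh\|_2^2\le V_i.$$
By Lemma 3, $p_i(a\mid X)$ has standard deviation at most $\xi_i$. Since $\mu$ is balanced, its mean $\bar p_i(a)$ is at least $(1-\gamma)\mu_i(a)$. Hence
$$\mathbb E\,\mathrm{KL}\bigl(\mu_i\,\|\,p_i(\cdot\mid X)\bigr)\le2\gamma+\frac1\theta\max_a\mathbb E\,|p_i(a\mid X)-\bar p_i(a)|.\tag{8}$$
Thus $K_1\le2\gamma+\xi/\theta$.

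*The second term.* Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of everything else. Put $R_r=\{j:U_j<\rho_r\}$ and
$$Z=\bigl(R_0,\dots,R_k,\ (Y_j)_{j\in R_k}\bigr).$$
The sets are independent of $(X,Y)$, and $\mathbb E|R_k|=\theta n$. So $K_2\le\theta\log(1/\beta)\le\gamma$.

*The third term.* Fix $i$ and $a$, and let $h_x=\mathbb E_{g\sim P_i^x}g_a$. Then
$$q_i(a\mid x,y)=(1-\gamma)T_{1-\delta}h_x(y)+\gamma/|A_i|.$$
We estimate $T_{1-\delta}h_X(Y)$ by $\sum_rc_rE_{R_r}h_X(Y)$, which is a function of $(X,Z)$. We will bound its bias and its fluctuations by functions of $y$ alone. The unknown dependence between $X$ and $Y$ will then play no role.

Given $(X,Y)=(x,y)$, the absolute bias is $|\mathcal Eh_x(y)|$. By (4),
$$|\mathcal Eh_x(y)|\le\theta^{-1}\,\mathbb E_{g\sim P_i}|\mathcal Eg_a(y)|.$$
Since $Y\sim\mu$, Lemma 3 bounds the $L^2$ norm of the bias by $e^{-\delta k}/\theta$.

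Again by (4), changing $y_j$ changes $h_x(y)$ by at most $I_{ji}(y)/\theta$. As $I_{ji}(y)$ does not depend on $y_j$, every set $R$ satisfies
$$\bigl|E_{R\cup\{j\}}h_x(y)-E_{R\setminus\{j\}}h_x(y)\bigr|\le\theta^{-1}E_RI_{ji}(y).$$
Apply the Efron–Stein inequality to the membership indicators of $R_r$:
$$\operatorname{Var}_{R_r}\bigl(E_{R_r}h_x(y)\bigr)\le\theta^{-2}\sum_j\mathbb E_{R_r}\bigl(E_{R_r}I_{ji}(y)\bigr)^2.$$
The mean of the right side over $y\sim\mu$ is
$$\theta^{-2}\sum_j\bigl\|T_{\sqrt{\rho_r}}I_{ji}(\cdot)\bigr\|_2^2\le V_i/\theta^2.$$

By the triangle inequality, the estimator has $L^2$ error at most $\xi_i/\theta$. Conditional expectation is the best $L^2$ predictor, so
$$\mathbb E\,|q_i(a\mid X,Y)-\hat q_i(a)|\le\xi_i/\theta.$$
Summing over at most $1/\beta$ actions gives $K_3\le\xi/(\beta\theta^2)\le\xi/\theta^3$. Adding the three terms and using (7) proves the lemma. ∎

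### 3.3 Choosing the Parameters

*Proof of Theorem 1.* By enlarging $C$, we may assume that $s$ is below any given positive constant depending on $\beta$. Put $L=\log(1/\iota)$, so that $L\ge1/s$ and $\lambda\le sL$. Choose
$$\gamma=s^2,\qquad u=\log(2e/\theta),\qquad k=\Bigl\lfloor\frac L{16u}\Bigr\rfloor,\qquad\delta=\frac{4u}k.$$
Here $u=O_\beta(\log(2/s))$. For small $s$ we have $k\ge L/(32u)\ge1$ and
$$\delta\le128u^2/L\le128u^2s\le1/2.$$
Moreover $e^{-\delta k}=e^{-4u}\le\theta^4$. Since $B=e^{uk}\le e^{L/16}$, small $s$ also gives
$$B\lambda^{1/2}\iota^{1/4}\le\sqrt L\,e^{-3L/16}\le e^{-1/(8s)}\le\theta^4.$$
Lemma 4 yields $K\le3\gamma+4\theta\le5s^2$. Lemma 2 now gives (3), and also
$$\mathbb E\operatorname{err}(X)\le s^2+128u^2s+5s,$$
which implies (2). ∎

### 3.4 Utilities

The theorem also applies when actions have degrees of correctness.

**Corollary 5.** *Fix $M$ and $\eta>0$. Suppose that each agent has at most $M$ actions and that the utility functions $u_i:A\to\mathbb R$ are independent. Suppose also that*
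$$\mathbb E|u_i(x)-u_i(x')|\le\ell/n$$
*whenever $x,x'$ differ in a single coordinate $j\ne i$, where $\ell=o(\log n)$. Then, with probability tending to one, there is a profile at which all but $o(n)$ agents are within $\eta$ of their best-response utility.*

*Proof.* Give each action of each agent an independent bonus, uniform on $[0,\eta]$. Let $\Delta_i$ be the best response under the modified utilities.

If $\Delta_i(x)\ne\Delta_i(x')$, then two actions change order. The difference of their bonuses has density at most $1/\eta$, so this has probability at most $2\ell/(\eta n)$ for each pair. All worst-case impacts are therefore at most $M^2\ell/(\eta n)$. Theorem 1 applies in setting (W) with $s\to0$. ∎

## 4. An Example with Logarithmic Impact

We now show that the dependence on $s$ is right up to the factor $\log^2(2/s)$. Most agents play matching pennies in pairs, and the actions of the remaining agents decide who is paired with whom.

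**Theorem 6.** *Let $n$ be sufficiently large, and let $m$ be an integer with $n/\log n\le m\le n/2-n/\log n$. There is a two-action system in setting (M), with uniform $\mu$, such that*
$$\iota=O\Bigl(\frac{\log^3n}n\Bigr),\qquad\lambda=O\Bigl(\frac mn\log n\Bigr),\qquad s\le\frac{8m}n,$$
*and $\operatorname{err}^*=m/n$ for every realization of the rules.*

*Proof.* Let $b=\lfloor\log_2n-3\log_2\log_2n\rfloor$. Take $m$ *matchers* and $m$ *mismatchers*, each group indexed by $\mathbb Z_m$. Every other agent has a constant target, which is an independent fair bit.

Arrange $b^22^b$ of the other agents in $b2^b$ ordered blocks of size $b$. There are enough of them, since $b^22^b\le n/\log_2n$. Let $a(x)\in\{0,\dots,2^b-1\}$ be the index, modulo $2^b$, of the first block whose actions are all 1. Put $a(x)=0$ if there is no such block.

Matcher $v$ should copy mismatcher $v+a(x)$. Mismatcher $v$ should do the opposite of matcher $v-a(x)$. At every profile these agents form $m$ pairs, and exactly one member of each pair is wrong. All other agents can be correct, so $\operatorname{err}^*=m/n$. The uniform distribution is balanced.

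Only paired agents receive any impact. An agent in block $t$ can affect $a(x)$ only if no earlier block is all ones and the rest of its own block is. Its mean impact on any paired agent is thus at most $(1-2^{-b})^{t-1}2^{1-b}$. These numbers sum to at most $2b$.

The mean impact of a member of the opposite group is the probability that it is the current partner. These probabilities sum to 1. Since $m\ge2^b$, each is at most
$$(1-2^{-b})^{b2^b}+2^{-b}\sum_{r\ge0}(1-2^{-b})^{r2^b}\le3\cdot2^{-b}.$$
We may therefore take $\iota=3\cdot2^{-b}$, and $\lambda\le(4b+2)m/n$. For large $n$ we have $bm/n\ge1$, so
$$s\le\frac mn\cdot\frac{5b+2}{b\log2-\log3}\le\frac{8m}n.\qquad∎$$

Theorems 1 and 6 locate the threshold in setting (M). Suppose that $\iota\le n^{-c}$ for a fixed $c\in(0,1)$. Then $\lambda=o(\log n)$ forces $\operatorname{err}^*\to0$ in probability. For every $\varepsilon>0$, however, there are systems with $\lambda\le\varepsilon\log n$ whose least error stays bounded away from zero.

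## 5. Worst-Case Impact and Error-Correcting Codes

In the example, an agent's current partner has local impact 1. To obtain examples in setting (W), we turn to codes.

Call a two-action system **$(d,\kappa)$-local** if every rule depends on at most $d$ coordinates, and depends on any given coordinate with probability at most $\kappa/n$. Its worst-case impacts satisfy $I_{ji}\le\kappa/n$ and $\sum_jI_{ji}\le d$.

A binary code of length $n$ is **locally correctable** from a fraction $\tau$ of errors with $d$ queries if a randomized algorithm does the following. Given $i$ and a word differing from a codeword $c$ in fewer than $\tau n$ places, it reads at most $d$ bits and returns $c_i$ with probability at least $2/3$.

A map $\{0,1\}^\ell\to\{0,1\}^n$ is a **$(d,\kappa,\eta)$-smooth code** if every message bit can be recovered from the uncorrupted codeword with probability at least $1/2+\eta$. The decoder must make at most $d$ nonadaptive queries and read each position with probability at most $\kappa/n$. Smooth codes are the standard reformulation of locally decodable codes [13].

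**Theorem 7.**

*(a) Suppose that a binary linear code of length $n$ and rate $R$ is locally correctable from a fraction $\tau\ge2/n$ of errors with $d$ queries. Then there is a $(d,2d/\tau)$-local system with*
$$\Pr[\operatorname{err}^*\le\varepsilon]\le2^{-(R-H_2(\varepsilon))n}\qquad(0\le\varepsilon\le1/2),$$
*where $H_2$ is the binary entropy in bits.*

*(b) For every $\varepsilon>0$ there is $c>0$ with the following property. If a $(d,\kappa)$-local system with $d\kappa\le cn$ has $\mathbb E\operatorname{err}^*\ge\varepsilon$, then there is a $(d,\kappa/c,c)$-smooth code of length $n$ with at least $cn$ message bits.*

*Proof of (a).* All sums of bits are modulo 2. Call a set $S$ a *check* for $i$ if $i\notin S$, $|S|\le d$, and $c_i=\sum_{j\in S}c_j$ for every codeword $c$. If the empty set is a check, put $S_i=\emptyset$.

Otherwise, take a maximal family of disjoint checks for $i$, and let $F$ be their union together with $i$. We claim that $|F|\ge\tau n$. If not, give the corrector a uniformly random codeword with the positions in $F$ set to zero. By linearity and maximality, $c_i$ is a fair bit independent of any $d$ positions outside $F$. Once the corrector's coins are fixed, each leaf of its decision tree depends on at most $d$ such positions. It therefore succeeds with probability $1/2$, a contradiction.

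The family thus has at least $(\tau n-1)/d\ge\tau n/(2d)$ members. Choose $S_i$ uniformly among them, independently for each $i$. With independent fair bits $b_i$, define
$$\Delta_i(x)=b_i+\sum_{j\in S_i}x_j.$$
This system is $(d,2d/\tau)$-local.

The linear map $\Phi(x)_i=x_i+\sum_{j\in S_i}x_j$ vanishes on the code, so its image has at most $2^{(1-R)n}$ points. The error of $x$ is the relative Hamming distance between $\Phi(x)$ and $b$. A Hamming ball of radius $\varepsilon n$ has at most $2^{H_2(\varepsilon)n}$ points, and $b$ is uniform and independent of $\Phi$. A union bound finishes the proof.

*Proof of (b).* Use the construction of Section 3.1 with any balanced $\mu$, with $\beta=1/2$ and with $\delta=0$. Choose $\gamma$ so that $\gamma+2\sqrt{5\gamma}<\varepsilon$. The Efron–Stein inequality gives $\operatorname{Var}p_i(a\mid X)\le d\kappa/n$. By (8), $K_1\le3\gamma$ provided $c\le(\gamma\theta)^2$.

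For each $x$, consider
$$\mathcal F_x=\bigl\{(q_i(1\mid x,y))_{i\le n}:y\in A\bigr\}\subseteq[0,1]^n,$$
with the norm $(\frac1n\sum_if_i^2)^{1/2}$. Put $t=\gamma\theta/2$.

Suppose that every $\mathcal F_x$ can be covered by $e^{\gamma n}$ balls of radius $t$. Let $Z$ be the index of a ball in the cover of $\mathcal F_X$ that contains the vector corresponding to $Y$. Then $K_2\le\gamma$. Comparing $\hat q$ with the center of that ball gives $K_3\le2t/\theta=\gamma$. Lemma 2 now yields $\mathbb E\operatorname{err}^*<\varepsilon$, a contradiction. So some $\mathcal F_x$ has covering number greater than $e^{\gamma n}$.

A set $J$ of coordinates is *$t'$-shattered* by a class if there are levels $(z_i)_{i\in J}$ with the following property. For every $\sigma\in\{0,1\}^J$, some $f$ in the class has $f_i\le z_i$ where $\sigma_i=0$ and $f_i\ge z_i+t'$ where $\sigma_i=1$. Mendelson and Vershynin [17, Theorem 1] prove that a class bounded by 1 has covering number at most $(2/t)^{C_0v}$ at radius $t$. Here $v$ is the largest size of a $c_0t$-shattered set, and $C_0,c_0>0$ are absolute constants.

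Thus $\mathcal F_x$ has a $t'$-shattered set $J$, with $t'=c_0t$ and
$$|J|\ge\frac{\gamma n}{C_0\log(2/t)}.$$
Encode each $\sigma\in\{0,1\}^J$ by a profile $y$ that realizes it.

To decode bit $i$, toss a fair coin. On heads, draw $g\sim P_i^x$, read the coordinates on which $g$ depends, and output 1 with probability $w_g(1\mid y)$. On tails, output 1 with probability $1-z_i-t'/2$, which lies in $[0,1]$. The probability of outputting 1 is
$$\tfrac12+\tfrac12\bigl(q_i(1\mid x,y)-z_i-t'/2\bigr).$$
The decoder is therefore correct with probability at least $1/2+t'/4$. By (4), it reads each position with probability at most $\kappa/(\theta n)$. A sufficiently small $c$ meets all the requirements. ∎

Kopparty, Meir, Ron-Zewi and Saraf [14, Theorem 1.1] construct infinite families of binary linear locally correctable codes with any fixed rate $R<1$, a constant $\tau>0$, and $d=\exp(\tilde O(\sqrt{\log n}))$. By part (a), for every $\varepsilon>0$ there are systems in setting (W) with
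$$\lambda\le\exp(\tilde O(\sqrt{\log n})),\qquad\iota\le n^{-1+o(1)},$$
and $\operatorname{err}^*\ge1/2-\varepsilon$ with high probability. By part (b), any local example with polylogarithmic $d$ and $\kappa$ would give binary smooth codes of constant rate and polylogarithmic query complexity. We know of no construction of such codes.

## 6. Bounding the Learning Time with Sample Complexity

We return to learning. The agents know $P_1,\dots,P_n$ and $\mu$, but not the realized rules. After each round, everyone sees the profile $x$ that was played, and agent $i$ privately learns $\Delta_i(x)$. Consider the following protocol.

1. Each agent plays an independent action drawn from $\mu_i$.
2. In the next round, each agent plays the target that it has just learned.
3. After $T$ repetitions of these two rounds, all agents find the profile $\hat x$ of least expected error given the public history, breaking ties by a common rule. They play $\hat x$ from then on.

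**Theorem 8.** *For all $\beta,\Lambda,\varepsilon>0$ there are $\iota_0>0$ and $C'$ such that the following holds in setting (M). If $\lambda\le\Lambda$, $\iota\le\iota_0$ and $T\ge C'\log(2n)$, then $\mathbb E\operatorname{err}(\hat x)\le\varepsilon$.*

*Proof.* Let $S$ be the sequence of $T$ random profiles. Given the public history, $\Delta_i$ has law $P_i$ conditioned on its values on $S$. Define
$$\psi_i(x,g)=\mathbb E_S\Pr_{g'\sim P_i}\bigl[g'(x)\ne g(x)\bigm|g'=g\text{ on }S\bigr].$$
This function takes values in $[0,1]$ and does not depend on $x_i$.

Take $(X,\Delta)$ from Theorem 1, independently of $S$. The posterior expected error, as a function of the profile, is no larger at $\hat x$ than at $X$. Hence
$$\mathbb E\operatorname{err}(\hat x)\le\mathbb E\operatorname{err}(X)+\frac1n\sum_i\mathbb E\,\psi_i(X,\Delta_i).$$
Let $X'\sim\mu$ be independent of everything else. By (2) and (3),
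$$\mathbb E\operatorname{err}(\hat x)\le Cs\log^2(2/s)+Cs+\frac1n\sum_i\mathbb E\,\psi_i(X',\Delta_i).\tag{9}$$
The first two terms total at most $\varepsilon/2$ if $\iota_0$ is small.

The last term concerns ordinary learning of a fixed function. Given the labeled sample, $\Delta_i$ and a posterior draw $g'$ have the same law. So any predictor $f_i$ built from that sample satisfies
$$\mathbb E\,\psi_i(X',\Delta_i)\le2\Pr[f_i(X')\ne\Delta_i(X')].\tag{10}$$

We find a good predictor by Friedgut's argument [8]. Put $\eta=\varepsilon/12$ and $\Lambda'=\Lambda/\eta$. For a fixed rule $g$, let $\ell_j$ be the probability under $\mu$ that resampling coordinate $j$ changes $g$. By Markov's inequality, a uniformly random agent's rule has $\sum_j\ell_j\le\Lambda'$ with probability at least $1-\eta$.

For such a rule, let $J=\{j:\ell_j\ge t\}$, so that $|J|\le\Lambda'/t$. We have $\|L_jg_a\|_2^2\le\|L_jg_a\|_1\le\ell_j$. Split the Efron–Stein decomposition at degree $k$, and apply (1) with $\alpha=\sqrt\beta/3$:
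$$\|g_a-E_Jg_a\|_2^2\le\frac{\Lambda'}k+\alpha^{-k}\sum_{j\notin J}\|T_{\sqrt\alpha}L_jg_a\|_2^2\le\frac{\Lambda'}k+\alpha^{-k}\Lambda'\sqrt t.$$
Choose $k$ and then $t$ so that this is at most $\beta\eta$. Predicting the most likely value of $g$ given the coordinates in $J$ then has error at most $\sum_a\|g_a-E_Jg_a\|_2^2\le\eta$.

The class of functions of at most $\Lambda'/t$ coordinates has size polynomial in $n$. Let $f_i$ minimize the empirical error in this class. By Hoeffding's inequality and a union bound, its expected excess error is at most $\eta$ once $T\ge C'\log(2n)$.

The average prediction error is therefore at most $3\eta$. By (10), the last term of (9) is at most $6\eta=\varepsilon/2$. ∎

Under these assumptions, the transition at $\lambda=1$ does not limit what agents can learn in logarithmically many rounds.

## 7. Related Work

The notions of target, error and impact come from Vidal and Durfee [1]. Their use of sample complexity assumes a fixed target. In Theorem 8, inequality (3) is what reduces the moving target problem to that case.

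The closest general existence theorems are those of Kalai [12] and of Azrieli and Shmaya [3]. They obtain approximate pure equilibria by sampling from a mixed equilibrium. This requires each opponent to have a small effect on the *realized* payoffs. Their hypothesis fails even when each agent wants to match the parity of two randomly chosen agents, a system covered by Theorem 1. The results are incomparable: Corollary 5 needs small effects only in expectation, but it allows $o(n)$ exceptional agents and a smaller total effect.

Pure equilibria have also been studied in particular random ensembles. Daskalakis, Dimakis and Mossel [7] treat graphical games with random payoff tables, and Pradelski and Tarbush [19] treat pure $\varepsilon$-equilibria of games with many players. Marcus, Turner, Bunin and Derrida [15] study fixed points of sparse random Boolean networks. Theorem 1 needs neither a specified ensemble nor any symmetry among the agents.

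Several ideas in the proofs are borrowed.

* Comparing a planted model with the original follows Achlioptas and Coja-Oghlan [2]. The second posterior sample is standard in the study of such models [6].
* Combining an estimate on the exponential scale with concentration goes back to Frieze [9].
* Compressing a word to a random subset of its positions is the method of Katz and Trevisan [13].
* The scale $\log(1/\iota)$ and the use of hypercontractivity come from Kahn, Kalai and Linial [11]. The blocks in Section 4 are the tribes of Ben-Or and Linial [4].
* Briët, Dvir and Gopi [5] used shattering to extract smooth codes, as we do in Theorem 7(b).
* Using play to communicate is familiar from work on uncoupled dynamics [10].

The contributions here are the bound of Theorem 1, its near-optimality, and its consequences for codes and for learning.

## 8. Limitations and Future Work

Three restrictions are necessary.

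1. Individual impacts must be small. Fixed pairs playing matching pennies have $\lambda=1$ and least error $1/2$.
2. Independence cannot simply be dropped. Pairing the agents by a uniformly random perfect matching gives $\lambda=1$ and $\iota=1/(n-1)$, while the least error is still $1/2$.
3. We cannot ask for error exactly zero. Let each agent copy or negate one random other agent, with a fair random sign. The dependency graph contains a cycle, and with probability at least $1/2$ some cycle is inconsistent.

Other restrictions may be removable. We do not know whether the factor $\log^2(2/s)$ is needed, or where the threshold lies in setting (W). The protocol of Section 6 uses known distributions and may require exponential computation. It is not claimed to be incentive compatible, and our results do not predict the behavior of simple learners with fixed CLRI rates.

## 9. Summary

For agents with independent target rules and bounded action sets, small error remains attainable while the total impact is much less than $\log(1/\iota)$. This holds for worst-case impact, and for mean impact under a balanced distribution with probabilities bounded below. For mean impact, the logarithmic scale is optimal. For worst-case impact, the remaining gap is tied to the existence of locally decodable codes of constant rate. With bounded mean total impact and small individual impacts, informed and cooperating agents can reach a small error in logarithmically many rounds.

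## Appendix A. Derivation of the Extrapolation Formula

We prove Lemma 3. Put $t=1-\delta$, so that $0\le\rho_r\le\theta<t\le1$. Take the Lagrange coefficients
$$c_r=\prod_{u\ne r}\frac{t-\rho_u}{\rho_r-\rho_u}.$$
They satisfy
$$\sum_r|c_r|\le\sum_r\frac{(k/\theta)^k}{r!\,(k-r)!}=\frac{(2k/\theta)^k}{k!}\le(2e/\theta)^k.$$

The operator $\mathcal E$ multiplies an Efron–Stein component of degree $m$ by $t^m-\sum_rc_r\rho_r^m$. This number is zero for $m\le k$. For $m>k$, the divided-difference form of the interpolation remainder gives
$$t^m-\sum_rc_r\rho_r^m=\prod_{r=0}^k(t-\rho_r)\sum_{j=0}^{m-k-1}t^{m-k-1-j}\,\mathsf h_j(\rho_0,\dots,\rho_k),$$
where $\mathsf h_j$ is the sum of all monomials of degree $j$. All terms are nonnegative, and
$$\sum_{j\ge0}t^{-j}\,\mathsf h_j(\rho_0,\dots,\rho_k)=\prod_{r=0}^k(1-\rho_r/t)^{-1}.$$
The remainder therefore lies in $[0,t^m]$. Since $t^m\le e^{-\delta k}$, orthogonality proves the lemma. ∎
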